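\documentclass[12pt,twoside]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\vskip 1ex}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
Rational Agents That Can Always Choose\\ Have Probabilistic World Models
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rational decision maker in the sense of Sunehag and Hutter can
compare any two policies. We ask when it has a best one. Our main
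result, valid for every class of environments, is that its beliefs
admit an optimal policy in all the tasks that every probabilistic
agent can solve if and only if they are the predictions of a single
countably additive environment. Otherwise there is a stopping task
with bounded costs in which every policy can be improved by a finite
change. We also determine the price of finite additivity. The largest
loss of an agent that plans optimally at each step equals the total
variation distance between its beliefs and the environment defined by
its finite-horizon predictions. Finally, we characterize the beliefs
that can solve all well-posed tasks of a given class, and we classify
the decision makers on $c_0$ and $\ell^p$ that can choose from every
compact menu.
\def\contentsname{\centering\normalsize Contents}\setcounter{tocdepth}{1}
{\parskip=-2.7ex\tableofcontents}
\end{abstract}

\newpage
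\section{Introduction}

We consider agents that have consistent preferences and must turn
them into a plan for an unbounded future. Consistency is understood
as in Sunehag and Hutter \cite{SH11}, where a decision maker accepts
or rejects contracts subject to four axioms. Given a class of
environments, a policy defines the contract that lists its value in
each of them, so a rational decision maker ranks all policies. The
ranking refines expected value under a prior that may be only
finitely additive.

An agent must also select a policy, and there are infinitely many.
This ability is required informally in \cite{SH11}, but it is not one
of the axioms, and a maximizing policy is only written down for
countably additive priors, as for AIXI \cite{Hut05}. Our question is:
\begin{quote}
\emph{Which rational decision makers have a best policy for every task?}
\end{quote}
Not all of them do. Suppose that an alarm will ring at an unknown
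time and that the prior gives each single time probability zero. Being
inside when it rings costs $1$, and leaving before that, after $t$
steps, costs $2^{-t}$. Leaving tomorrow is always better than leaving
today, and never leaving is worst of all.

Examples of this kind are familiar. Finite additivity is known to
cause trouble with optional stopping \cite{KSS96} and with sequential
choice \cite{Sti97}. Flesch, Predtetchinski, Sudderth and Venel
\cite{FPSV26} recently constructed a diffuse finitely additive
weighting of the time steps under which a finite Markov decision
process has no optimal strategy. For beliefs about the environment we
go from examples to a characterization. \emph{Every} failure of
countable additivity in the agent's predictions leaves it without an
optimal policy in some task that no probabilistic agent has trouble
with. The difficulty is that the failure need not come as a surprise,
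as the alarm does. The agent may see it approaching and leave just in
time. We must prevent this by a pricing rule that is well behaved in
every environment.

The usual route to countable additivity is to postulate monotone
continuity \cite{Vil64,Arr70}. The closest result we know that
detects every failure is the theorem of Schervish, Seidenfeld and
Kadane \cite{SSK84} on non-conglomerability. It involves conditioning
on an infinite partition, while our agent sees one symbol from a
finite alphabet at a time. In that setting, successful learning does
not force countable additivity, since merely finitely additive
posteriors can converge to the truth for every event
\cite{Nie21,KPS26}. We show that the existence of optimal stopping
rules does force it. World models have also been derived from
competent behavior in Markov environments \cite{RABE25}. Those results
recover transition probabilities. In our setting all finite-horizon
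probabilities come directly from the axioms, and the issue is whether
they govern the agent's view of the whole future.

Section \ref{sec:menu} treats choice from a menu of contracts. It also
explains why the two routes to countable additivity offered in
\cite{SH11} do not settle the matter. Section \ref{sec:task} contains
the main theorem and the exact price of finite additivity. In Section
\ref{sec:class} we ask the agent to solve all tasks that are well
posed in its own class of environments, which turns out to be a
strictly stronger demand.

\section{Rational Decisions for Choosing from a Menu}\label{sec:menu}

A contract assigns a real reward to each element of a non-empty set
$I$. The following is \cite[Definition 22]{SH11}, with ``$x$ is
rejectable'' written as $-x\in Z$.

\begin{definition}[Rationality]
Let $X$ be a vector space of contracts. A set $Z\subseteq X$ of
acceptable contracts is a rational decision maker if
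\begin{enumerate}
\item $x\in Z$ or $-x\in Z$ for each $x\in X$;
\item $Z$ is closed under sums and non-negative multiples;
\item $x\in Z$ if all $x_i\geq 0$, and $-x\notin Z$ if all $x_i>0$.
\end{enumerate}
We write $x\succeq y$ if $x-y\in Z$ and $x\succ y$ if $y-x\notin Z$.
A contract $x\in K$ is best in $K$ if $x\succeq y$ for all $y\in K$.
\end{definition}

Note that $x\succ0$ and $y\succeq0$ imply $x+y\succ0$.

\subsection{Expectations}

An \emph{expectation} is a positive linear functional $f$ on
$\ell^\infty(I)$ with $f(\one)=1$. The next statement is essentially
the case of bounded contracts in \cite[Theorem 23]{SH11}.

\begin{proposition}[Expectation of a decision maker]\label{prop:exp}
For every rational $Z\subseteq\ell^\infty(I)$ there is a unique
expectation $f$ such that $f(x)>0$ implies $x\succ0$.
\end{proposition}
\begin{proof}
The number $f(x)=\sup\{c\mid x\succeq c\one\}$ lies between $\inf x$
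and $\sup x$. It is the only number such that $x\succ c\one$ for
$c<f(x)$ and $c\one\succ x$ for $c>f(x)$. This description is
preserved by sums, positive multiples and negation, so $f$ is linear.
It also gives uniqueness.
\end{proof}

Two ways of obtaining countable additivity are proposed in
\cite{SH11}. The first is to use the contract space $c_0$
\cite[Corollary 24]{SH11}. The separation argument behind this needs
$Z$ to have an interior point, which can fail.

\begin{example}[Rationality without probabilities]\label{ex:c0}
Let $\mathcal U$ be a free ultrafilter on $\N$ and let $Z$ consist of
the $x\in c_0$ with $\{k\mid x_k\geq0\}\in\mathcal U$. Then $Z$ is
rational and contains every finitely supported contract. These form a
dense subspace, so the only continuous linear functional that is
non-negative on $Z$ is zero. The same holds in $\ell^p$ for $p<\infty$.
\end{example}

\begin{remark}[Monotone decision makers]
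The second way is to assume that the decision on each
$x\in\ell^\infty$ equals the decision on all sufficiently long
truncations of $x$ \cite[Definition 26]{SH11}. This does give
probabilities $p_k$, but only finitely many can be positive. Indeed,
suppose that the support is $k_1<k_2<\dots$. Put $s_0=0$,
$s_i=(-1)^i\min(p_{k_i},p_{k_{i+1}})$ and
$x_{k_i}=(s_i-s_{i-1})/p_{k_i}$, with $x_k=0$ elsewhere. Then
$|x_k|\leq2$, and the truncations have expectations $s_i$ of
alternating sign. The assumption thus excludes every prior with
infinite support.
\end{remark}

\subsection{Countable Sets of Events}

The ability to choose avoids both problems. Let $X$ be $c_0$ or
$\ell^p$ with $1\leq p\leq\infty$. Weighted spaces reduce to these by
rescaling. Let $X^\times=\ell^1$ for $c_0$, and let $X^\times=\ell^q$
with $1/p+1/q=1$ for $\ell^p$. We write
$\langle w,x\rangle=\sum_k w_kx_k$.

\begin{definition}[Menu, Ladder]
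A set of contracts is dominated if one $y\in X$ satisfies
$|x_k|\leq y_k$ for all its members $x$ and all $k$. A menu is a
non-empty dominated set that is closed, and hence compact, under
pointwise convergence. A ladder is a dominated sequence
$0\prec x^1\prec x^2\prec\dots$ that tends to $0$ pointwise.
\end{definition}

Lexicographic representations of ordered vector spaces go back to
\cite{HW52}, with a decision-theoretic version in \cite{BBD91}. The
link between improving sequences and maxima on compact sets appears
in \cite{Smi74}. The point of the next theorem is that every level of
the representation is given by a convergent series.

\begin{theorem}[Choosing from menus]\label{thm:menu}
For a rational $Z\subseteq X$ the following are equivalent.
\begin{enumerate}
\item Every menu has a best contract.
\item Every convex menu has a best contract.
\item There is no ladder.
\item There are a countable ordinal $\kappa$ and
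$w^\alpha\in X^\times$, $\alpha<\kappa$, such that $x\in Z$ exactly
when the numbers $\langle w^\alpha,x\rangle$ all vanish or the first
non-zero one is positive.
\end{enumerate}
In this case $w^0$ can be taken non-negative and non-zero. On $c_0$
and $\ell^\infty$ it normalizes to a countably additive probability.
\end{theorem}
\begin{proof}
Clearly 1 implies 2.

$2\Rightarrow3$. Given a ladder, put $x^0=0$ and let $K$ consist of
the sums $\sum_{n\geq0}\beta_nx^n$ with $\beta_n\geq0$ and
$\sum_{n\geq0}\beta_n=1$. The possible $(\beta_n)_{n\geq1}$ form a
compact set in the product topology. Each coordinate of the sum
depends continuously on them because $x^n_k\to0$. So $K$ is a convex
menu. Moving a positive weight from $x^n$ to $x^{n+1}$ strictly
improves any of its members.

$3\Rightarrow4$. Let $Y$ be an intersection of kernels of elements of
$X^\times$, and suppose that $C=\{x\in Y\mid x\succ0\}$ is non-empty.
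If $C$ were norm dense in $Y$, we could start from $x^0=0$ and pick
$x^n\in x^{n-1}+C$ with $\|x^n\|\leq2^{-n}$. This is a ladder,
dominated by $\sum_n|x^n|$. So the closure of $C$ is a proper closed
convex cone in $Y$, and the Hahn-Banach theorem gives a non-zero
continuous linear $g$ on $Y$ with $g\geq0$ on $C$. Since
$x+\eps z\in C$ for $x\in Z\cap Y$, $z\in C$ and $\eps>0$, we have
$g\geq0$ on $Z\cap Y$. Therefore $g(x)>0$ implies $x\succ0$.

We claim that $g$ is the restriction of an element of $X^\times$. For
$X\neq\ell^\infty$ this is Hahn-Banach again. Let $X=\ell^\infty$ and
suppose that $\ker g$ is not weak$^*$ closed. On bounded sets the
weak$^*$ topology is the metrizable topology of pointwise
convergence. By the Krein-\v{S}mulian theorem, some bounded sequence
$z^n\in\ker g$ then converges pointwise to a $z\in Y$ with
$g(z)\neq0$. But $\frac{n}{n+1}(z-z^n)/g(z)$ is a ladder. Hence
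$\ker g$ is weak$^*$ closed, and some $w\in\ell^1$ vanishes on it but
not on $Y$. A multiple of $w$ extends $g$.

Apply this recursively to $Y_\alpha=\bigcap_{\beta<\alpha}\ker w^\beta$,
starting with $Y_0=X$, to obtain $w^\alpha$. The unit balls of the
$Y_\alpha$ are strictly decreasing closed subsets of a separable
metrizable space, where we use the weak$^*$ topology for
$\ell^\infty$ and the norm otherwise. The recursion therefore stops at
a countable $\kappa$. No $x\in Y_\kappa$ satisfies $x\succ0$, so
$Y_\kappa\subseteq Z$, and statement 4 follows. The third axiom shows
that $\kappa>0$ and $w^0\geq0$.

$4\Rightarrow1$. By dominated convergence each $w^\alpha$ is
continuous on a menu $K$. Let $K_0=K$, let $K_{\alpha+1}$ be the set
of maximizers of $w^\alpha$ in $K_\alpha$, and take intersections at
limit ordinals. All these sets are compact and non-empty, and any
member of $K_\kappa$ is best in $K$.
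\end{proof}

\section{Rational Agents for Infinite Tasks}\label{sec:task}

In Theorem \ref{thm:menu} we could offer any menu. In reinforcement
learning the class of environments is fixed and we can only choose the
rewards. They must depend on the observed history alone, and the agent
may adapt its actions to everything it sees.

\subsection{Environments and Tasks}

Let $A$ be a finite set of actions and $J$ a finite set of percepts,
each with at least two elements. A history of length $t$ is a string
$h=a_1j_1\dots a_tj_t$. We write $[h]$ for the cylinder of infinite
paths that extend $h$, and $h_t$ for the first $t$ steps of a path.

\begin{definition}[Environment, Policy]
An environment is a non-negative function $\nu$ on histories with
$\nu(\emptyset)=1$ and $\sum_j\nu(haj)=\nu(h)$ for all $h$ and $a$.
A policy $\pi$ maps histories to actions. Together they define a Borel
probability measure $\nu^\pi$ on paths, with $\nu^\pi([h])=\nu(h)$ if
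the actions in $h$ follow $\pi$ and $\nu^\pi([h])=0$ otherwise. We
denote its integral by $E^\pi_\nu$.
\end{definition}

The policies form a compact metrizable space in the product topology.
Even a known environment can lack an optimal policy, for instance if
stopping at time $t$ pays $1-1/t$. The usual remedy is to let the
distant future matter little.

\begin{definition}[Task]
A task is a real function $r$ on non-empty histories such that
$\sum_t|r(h_t)|$ is bounded over all paths. It is a cost task if
$r\leq0$. Put
$$
 V^\pi_\nu=E^\pi_\nu\sum_{t\geq1}r(h_t),\qquad
 T_{\nu,k}=\sup_\pi E^\pi_\nu\sum_{t>k}|r(h_t)|.
$$
The task is well posed in $\nu$ if $T_{\nu,k}\to0$ as $k\to\infty$.
\end{definition}

If the task is well posed in $\nu$, then $\pi\mapsto V^\pi_\nu$ is a
uniform limit of continuous functions. It is therefore continuous, and
$\nu$ has an optimal policy.

Fix a non-empty class $\M$ of environments, of any cardinality. In a
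given task the policy $\pi$ yields the contract
$V^\pi=(V^\pi_\nu)_{\nu\in\M}\in\ell^\infty(\M)$. We call $\pi$
\emph{best for $Z$} if $V^\pi\succeq V^\sigma$ for all $\sigma$. We say
that an expectation $f$ \emph{solves} the task if $f(V^\pi)$ attains
its supremum. By Proposition \ref{prop:exp}, if $Z$ has a best policy
then its expectation solves the task.

\subsection{World Models}

An expectation $f$ on $\ell^\infty(\M)$ makes the predictions
$$
 P^\pi(B)=f\big((\nu^\pi(B))_\nu\big),\qquad
 \xi(h)=f\big((\nu(h))_\nu\big).
$$
Here $P^\pi$ is a finitely additive probability on Borel sets of
paths. Since $J$ is finite, $\xi$ is an environment. The countably
additive measure $\xi^\pi$ agrees with $P^\pi$ on all clopen sets,
that is, on events with a finite horizon. On other events they can
differ.

\begin{definition}[World model, Defect]
The defect of $f$ is
$$
 \delta(f)=\sup_\pi\sup_B|P^\pi(B)-\xi^\pi(B)|.
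$$
If $\delta(f)=0$ we say that $f$ has the world model $\xi$.
\end{definition}

Having a world model is equivalent to every $P^\pi$ being countably
additive. By uniform approximation with simple functions, it implies
$f(V^\pi)=V^\pi_\xi$ for all tasks and policies.

\subsection{The Exit Task}

Suppose that the agent fears an event more than its finite-horizon
predictions justify. We will make it liable for that event and let it
buy itself out at any time, for the currently fair price plus a
shrinking fee. For the task to be well posed in every environment, the
price has to converge to the liability on \emph{every} path, while the
martingale convergence theorem only gives almost every path. We
therefore smooth the liability first. The construction is Zahorski's
\cite{Zah50}, and it was adapted to martingales on the Cantor space in
\cite{LZ18}. We prove the version that we need.

For a measure $Q$ on $J^\N$ and a string $s$ we write $Q(s)$ for
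$Q([s])$. The first $t$ symbols of $\omega\in J^\N$ are denoted by
$\omega_{\leq t}$.

\begin{lemma}[Prices that converge everywhere]\label{lem:smooth}
Let $Q$ be a Borel probability measure on $J^\N$, let $U$ be an open
set containing all $Q$-null cylinders, and let $\eps>0$. There is a
lower semicontinuous $\varphi:J^\N\to[0,1]$ with $\varphi=1$ on $U$
and $E_Q\varphi\leq Q(U)+\eps$ such that
$$
 m(\omega_{\leq t})\to\varphi(\omega)\quad\text{for every }\omega,
$$
where $m(s)=E_Q[\varphi\mid s]$ if $Q(s)>0$ and $m(s)=1$ otherwise.
\end{lemma}
\begin{proof}
For an open $G\supseteq U$, let $D(G)$ consist of $G$ and those
$\omega\notin G$ for which $Q(G\mid\omega_{\leq t})$ does not tend to
$0$. These conditional probabilities exist because $\omega\notin U$.
L\'evy's zero-one law gives $Q(D(G)\setminus G)=0$. For open $H$ write
$G\lhd H$ if $D(G)\subseteq H$. This relation is transitive. By outer
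regularity there is $U_1$ with $U\lhd U_1$ and $Q(U_1)\leq Q(U)+\eps$.

Whenever $G\lhd H$, there is $W$ with $G\lhd W\lhd H$. To see this,
write $H$ as a disjoint union of cylinders $[v]$. Choose open sets
$W_v$ with
$$
 D(G)\cap[v]\subseteq W_v\subseteq[v],\qquad
 Q(W_v\setminus G)\leq2^{-|v|}Q(v),
$$
taking $W_v=[v]$ if $Q(v)=0$. Their union $W$ contains $D(G)$. If
$\omega\notin H$, then each $v$ whose cylinder meets
$[\omega_{\leq t}]$ extends $\omega_{\leq t}$. Hence
$Q(W\mid\omega_{\leq t})\leq Q(G\mid\omega_{\leq t})+2^{-t}\to0$, and
$W\lhd H$.

Starting from $U_0=U$ and $U_1$, repeated interpolation gives open
sets $U_q$ for all dyadic $q\in[0,1]$, with $U_q\lhd U_{q'}$ for
$q<q'$. Put $\varphi=\sup_q(1-q)\one_{U_q}$. It is lower
semicontinuous and $\one_U\leq\varphi\leq\one_{U_1}$. Semicontinuity
gives $\liminf_t m(\omega_{\leq t})\geq\varphi(\omega)$, which settles
the case $\varphi(\omega)=1$. Otherwise take dyadic
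$q<q'<1-\varphi(\omega)$. Then $\omega\notin U_{q'}$, so
$Q(U_q\mid\omega_{\leq t})\to0$. As $\varphi\leq1-q$ outside $U_q$, we
get $\limsup_t m(\omega_{\leq t})\leq1-q$. Now let $q$ increase to
$1-\varphi(\omega)$.
\end{proof}

\begin{proposition}[Exit task]\label{prop:exit}
Let $0<4\eps<\delta(f)$. There is a cost task, well posed in every
environment and with total cost at most $1+\eps$, in which every
policy $\sigma$ is of one of the following types.
\begin{enumerate}
\item[(a)] There are $k$ and $\eta>0$ such that each policy that
agrees with $\sigma$ in the first $k$ steps can be changed at $|J|+1$
or fewer histories so that its $f$-value rises by $\eta$.
\item[(b)] Changing the first action of $\sigma$ raises its $f$-value
by at least $\delta(f)-4\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
Passing to a complement if necessary, choose $\pi$ and $B$ with
$P^\pi(B)-\xi^\pi(B)>\delta(f)-\eps$. A path that follows $\pi$ is
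determined by its percepts, so we regard $P=P^\pi$, $Q=\xi^\pi$ and
all $\nu^\pi$ as living on $J^\N$. Choose an open $U$ that contains $B$
and all $Q$-null cylinders and has $Q(U)\leq Q(B)+\eps$. Take
$\varphi$ and $m$ from Lemma \ref{lem:smooth}. Let $c(\emptyset)=0$,
and let $c(s)=\inf_{[s]}\varphi$ for other strings. Then $c\leq m$,
and $c(\omega_{\leq t})$ increases to $\varphi(\omega)$ by lower
semicontinuity.

\emph{The task.} As long as the agent follows $\pi$, step $t$ costs
$c(\omega_{\leq t})-c(\omega_{\leq t-1})$. If it first deviates from
$\pi$ after the percepts $s$, we say that it exits at $s$. That step
costs $m(s)-c(s)+\eps2^{-|s|}$, and all later steps are free. All
costs are non-negative. The exit points of a policy form a prefix-free
set $S$ of strings. Its expected total cost in $\nu$ is the
$\nu^\pi$-integral of
$$
 C_S(\omega)=\begin{cases}
 m(s)+\eps2^{-|s|}&\text{if some $s\in S$ is a prefix of $\omega$,}\\
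 \varphi(\omega)&\text{otherwise.}\end{cases}
$$

\emph{The task is well posed.} Whatever $S$ is, the cost incurred
after step $k$ is at most
$$
 D_k(\omega)=\sup_{t\geq k}m(\omega_{\leq t})-c(\omega_{\leq k})+\eps2^{-k}.
$$
These functions are uniformly bounded and tend to $0$ at every
$\omega$. So $T_{\nu,k}\leq E^\pi_\nu D_k\to0$ for every environment
$\nu$, whether or not it belongs to $\M$.

\emph{The two types.} Suppose that $\sigma$ exits at some $s$ with
$Q(s)>0$. So does every policy that agrees with it in the first
$|s|+1$ steps. Change such a policy so that it follows $\pi$ at $s$
and exits at each $sj$. Its cost in $\nu$ falls by
$$
 \nu^\pi(s)m(s)-\sum_j\nu^\pi(sj)m(sj)+\nu^\pi(s)\,\eps2^{-|s|-1}.
$$
This is a finite linear combination of cylinder probabilities, so
applying $f$ replaces $\nu^\pi$ by $Q$. The terms with $m$ then cancel,
which leaves the gain $\eta=Q(s)\eps2^{-|s|-1}>0$. This is type (a).

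Otherwise $\sigma$ exits only at $Q$-null strings, where $m=1$. Then
$C_S\geq\varphi\geq\one_B$, so its cost under $f$ is at least $P(B)$.
Exiting at once costs $E_Q\varphi+\eps\leq Q(B)+3\eps$ in every
environment. This is type (b).
\end{proof}

\begin{theorem}[Choice and world models]\label{thm:main}
For every class $\M$ and every expectation $f$ on $\ell^\infty(\M)$
the following are equivalent.
\begin{enumerate}
\item $f$ has a world model.
\item $f$ solves each task for which every environment has an optimal
policy.
\item $f$ solves each cost task that is well posed in every
environment.
\item $f$ is the expectation of a rational decision maker that has a
best policy for each task that is well posed in every environment.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1 implies 2 because $f(V^\pi)=V^\pi_\xi$. Each of 2 and 4
implies 3, and 3 implies 1 by Proposition \ref{prop:exit}. To derive
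4 from 1, fix $\mu\in\M$ and let
$$
 Z=\{x\mid f(x)>0\}\cup\{x\mid f(x)=0,\ x_\mu\geq0\}.
$$
This $Z$ is rational and has expectation $f$. The maximizers of the
continuous function $V^\pi_\xi$ form a non-empty compact set. A policy
that maximizes $V^\pi_\mu$ on this set is best for $Z$.
\end{proof}

When the environments can be told apart, the prior itself must be
countably additive.

\begin{corollary}[Bayesian agents]\label{cor:bayes}
Suppose that $\M$ is countable and that for some policy $\pi$ the
measures $\nu^\pi$, $\nu\in\M$, are mutually singular. Then the
statements of Theorem \ref{thm:main} hold if and only if
$f(x)=\sum_\nu w_\nu x_\nu$ with $w_\nu\geq0$ and $\sum_\nu w_\nu=1$.
\end{corollary}
\begin{proof}
Such an $f$ has the world model $\sum_\nu w_\nu\nu$. Conversely, take
disjoint Borel sets $B_\nu$ with $\nu^\pi(B_\nu)=1$, and put
$w_\nu=f(\one_{\{\nu\}})=P^\pi(B_\nu)$. If $P^\pi$ is countably
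additive, then $\sum_\nu w_\nu=P^\pi(\bigcup_\nu B_\nu)=1$. For finite
$F\subseteq\M$, positivity gives
$|f(x)-\sum_F w_\nu x_\nu|\leq\|x\|_\infty(1-\sum_Fw_\nu)$, and the
right side can be made arbitrarily small.
\end{proof}

This covers all countable classes of passive deterministic
environments, and all countable classes of Bernoulli bandits. The
passive case also gives a test for countable additivity that does not
mention environments.

\begin{corollary}[Optimal stopping]
A finitely additive probability $P$ on the Borel sets of $J^\N$ is
countably additive if and only if the following holds. For every
bounded function $g$ on strings that converges along every sequence,
some stopping time $\tau\leq\infty$ maximizes
$\int g(\omega_{\leq\tau})\,dP$, where $\tau=\infty$ pays the limit.
\end{corollary}
\begin{proof}
If $P$ is countably additive, then
$\int\sup_{t\geq k}|g(\omega_{\leq t})-g(\omega_{\leq k})|\,dP\to0$.
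The expected payoff is then continuous on the compact space of
stopping rules. Conversely, identify $J^\N$ with the class of passive
deterministic environments, and extend the $P$-integral to an
expectation $f$ by the Hahn-Banach theorem. If $P$ is not countably
additive then $\delta(f)>0$. The exit task is the stopping problem with
$g(s)=-m(s)-\eps2^{-|s|}$, and $f$ does not solve it.
\end{proof}

\subsection{The Price of Finite Additivity}

An agent without an optimal policy can still act. At each step it can
take an action that keeps the highest value within reach. In gambling
theory such strategies are called thrifty \cite{DS65}.

\begin{definition}[Stepwise optimality]
A policy $\sigma$ is stepwise optimal if, for every $k$, the supremum
of $f(V^\pi)$ over the policies that agree with $\sigma$ in the first
$k$ steps equals the supremum over all policies. Its loss is
$\sup_\pi f(V^\pi)-f(V^\sigma)$.
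\end{definition}

Such policies always exist, by K\"onig's lemma. Their loss, which is
measured by the agent's own standards, gives the defect an exact
meaning.

\begin{theorem}[Exact price]\label{thm:price}
Consider the tasks that are well posed in every environment and whose
total reward lies in $[-1,0]$ on every path. In each of them, every
stepwise optimal policy has loss at most $\delta(f)$. For each
$d<\delta(f)$ there is one in which every stepwise optimal policy has
loss greater than $d$.
\end{theorem}
\begin{proof}
For the second claim we may assume $\delta(f)>0$. A policy of type (a)
in Proposition \ref{prop:exit} is not stepwise optimal. After the
costs are divided by $1+\eps$, a policy of type (b) has loss at least
$(\delta(f)-4\eps)/(1+\eps)$. This exceeds $d$ for small $\eps$.

For the first claim let $\sigma$ be stepwise optimal, fix $k$ and
$\eta>0$, and let $\pi$ agree with $\sigma$ in the first $k$ steps.
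Let $u$ be the total reward and let $B$ be the event
$\sum_{t>k}|r(h_t)|>\eta$. Let $-\alpha(h_k)$ be the point of $[-1,0]$
closest to $\sum_{t\leq k}r(h_t)$. Outside $B$ we have
$|u+\alpha|\leq\eta$. Hence, on every path,
$$
 -\eta-(1-\alpha)\one_B\ \leq\ u+\alpha\ \leq\ \eta+\alpha\one_B.
$$
In every environment $\alpha$ has the same mean under $\pi$ as under
$\sigma$. It follows that
$$
 f(V^\pi)-f(V^\sigma)\leq2\eta+\sum_{|h|=k}
 \Big(\alpha(h)P^\pi(B\cap[h])+(1-\alpha(h))P^\sigma(B\cap[h])\Big).
$$
Let $\rho$ be the policy that follows $\sigma$ for $k$ steps and then,
after $h$, follows whichever of $\pi$ and $\sigma$ gives $B\cap[h]$
the larger probability under $f$. The sum above is finite, so it is at
most
$$
 P^\rho(B)\leq\delta(f)+\xi^\rho(B)\leq\delta(f)+T_{\xi,k}/\eta.
$$
Taking the supremum over $\pi$ bounds the loss by
$\delta(f)+2\eta+T_{\xi,k}/\eta$. Let $k\to\infty$ and then
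$\eta\to0$.
\end{proof}

\section{Tasks for a Class of Environments}\label{sec:class}

An agent designed for $\M$ should arguably handle every task that is
\emph{well posed in $\M$}, meaning well posed in each $\nu\in\M$. To
determine what this requires we use the following result of Simons
\cite{Sim72}. Let $x_1,x_2,\dots$ be uniformly bounded real functions
on a set, such that $\sum_k\beta_kx_k$ attains its supremum whenever
$\beta_k\geq0$ and $\sum_k\beta_k=1$. Then
\begin{equation}\label{eq:simons}
 \inf\big\{\sup x\ \big|\ x\in\mathrm{conv}\{x_1,x_2,\dots\}\big\}
 \leq\sup\,\big(\limsup_k x_k\big).
\end{equation}

\begin{theorem}[Choice within a class]\label{thm:class}
For every class $\M$ and every expectation $f$ on $\ell^\infty(\M)$
the following are equivalent.
\begin{enumerate}
\item $f$ solves every task that is well posed in $\M$.
\item $f$ has a world model $\xi$, and every task that is well posed
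in $\M$ is well posed in $\xi$.
\end{enumerate}
If $\M$ is countable and $\lambda=\sum_\nu w_\nu\nu$ is any mixture
with all $w_\nu>0$, they are also equivalent to the following.
\begin{enumerate}
\item[3.] For every $\eps>0$ there is $\eta>0$ such that
$\lambda^\pi(B)<\eta$ implies $P^\pi(B)\leq\eps$, for all policies
$\pi$ and Borel sets $B$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 2 implies 1 because $f(V^\pi)=V^\pi_\xi$.

$1\Rightarrow2$. Theorem \ref{thm:main} provides the world model. Let
$r$ be well posed in $\M$ and put
$x_k(\pi)=E^\pi_\xi\sum_{t>k}|r(h_t)|$. Then $\sum_k\beta_kx_k(\pi)$
is the $f$-value of $\pi$ in the task
$r'(h)=|r(h)|\sum_{k<|h|}\beta_k$. Since $0\leq r'\leq|r|$, this task
is well posed in $\M$, so the supremum is attained. The $x_k$ decrease
to $0$ pointwise, and the right side of \eqref{eq:simons} is $0$. A
convex combination of $x_1,\dots,x_n$ is at least $x_n$, so the left
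side is at least $\lim_nT_{\xi,n}$. Thus $r$ is well posed in $\xi$.

$3\Rightarrow2$. If $B_n$ decreases to the empty set, then
$\lambda^\pi(B_n)\to0$ and so $P^\pi(B_n)\to0$. Hence $P^\pi$ is
countably additive and equals $\xi^\pi$. If $r$ is well posed in $\M$,
then $T_{\lambda,k}\leq\sum_\nu w_\nu T_{\nu,k}\to0$. The bounded
variables $\sum_{t>k}|r(h_t)|$ therefore tend to $0$ in
$\lambda^\pi$-probability, uniformly in $\pi$. By 3 the same holds for
$\xi^\pi$, which gives $T_{\xi,k}\to0$.

$2\Rightarrow3$. Suppose that 3 fails for $\eps$. There are $\pi_n$
and $B_n$ with $\lambda^{\pi_n}(B_n)<2^{-n}$ and
$\xi^{\pi_n}(B_n)>\eps$. Approximate $B_n$ by a clopen set with
respect to $\lambda^{\pi_n}+\xi^{\pi_n}$. This gives lengths
$t_1<t_2<\dots$ and sets $F_n$ of histories of length $t_n$ that follow
$\pi_n$, with
$$
 \sum_{h\in F_n}\lambda(h)<2^{-n},\qquad\sum_{h\in F_n}\xi(h)>\eps.
$$
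Write $[F_n]$ for the union of their cylinders. By compactness we may
assume that $\pi_n\to\pi$. A $\lambda^\pi$-null set is null for every
$\nu^\pi$, and hence for $P^\pi=\xi^\pi$. As
$\lambda^\pi([F_n])<2^{-n}$, it follows that $\xi^\pi([F_n])\to0$.
Passing to a further subsequence, we arrange that
$\sum_n\xi^\pi([F_n])<\eps/2$ and that $\pi_n$ agrees with $\pi$ in the
first $t_{n-1}$ steps.

Let $F_n'$ consist of the members of $F_n$ that have no prefix in an
earlier $F_i$. The discarded histories have total $\xi$-weight at most
$$
 \sum_{i<n}\xi^{\pi_n}([F_i])=\sum_{i<n}\xi^\pi([F_i])<\eps/2.
$$
Let $r$ be the indicator of $\bigcup_nF_n'$. Each path earns at most
$1$, and $T_{\nu,k}\leq w_\nu^{-1}\sum_{n:\,t_n>k}2^{-n}\to0$ for
$\nu\in\M$. However, the policies $\pi_n$ show that
$T_{\xi,k}\geq\eps/2$ for all $k$. This contradicts 2.
\end{proof}

Universality in \cite{SH11} asks the agent to take seriously whatever
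some member of the class predicts. Statement 3 is a requirement in the
opposite direction. The next example shows that it is stronger than
having a world model and weaker than being a Bayesian mixture.

\begin{example}[Between world models and mixtures]
Let $A=\{a,b\}$ and $J=\{0,1\}$. For $\theta\in\{0,1\}^\N$ let
$\mu_\theta$ output $\theta_n$ at the time $n$ of the first $b$, and
$0$ at all other times. Let $\theta^i$ be $\theta$ with all entries
after the first $i$ replaced by zeros. Let $f(x)$ be the limit of
$x_{\mu_{\theta^i}}$ along a free ultrafilter. For each $\pi$ we have
$\mu_{\theta^i}^\pi=\mu_\theta^\pi$ for large $i$, so $f$ has the world
model $\mu_\theta$.

First take $\theta=111\dots$ and $\M=\{\mu_{\theta^i}\mid i\in\N\}$.
The task that pays $1-1/n$ if the first $1$ appears at time $n$ is well
posed in $\M$, and $f$ does not solve it.

Next let $\M$ be the class of all computable environments and let
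$\theta$ be incomputable. Each $\mu_\theta^\pi$ equals
$\mu_{000\dots}^\pi$ or $\mu_{111\dots}^\pi$, so statement 3 holds. Yet
$\mu_\theta$ is not a mixture over $\M$, because a deterministic
mixture coincides with each of its components of positive weight.
\end{example}

Theorems \ref{thm:main} and \ref{thm:class} characterize the
expectation of a decision maker and leave its tie-breaking open. If the
class is allowed to vary too, the decision makers themselves can be
classified.

\begin{corollary}[All countable classes]
A rational $Z\subseteq\ell^\infty$ has a best policy for every
sequence of environments $(\nu_k)$ and every task well posed in all of
them if and only if it has the lexicographic form in Theorem
\ref{thm:menu}.
\end{corollary}
\begin{proof}
The contracts $V^\pi$ form a menu, since they are uniformly bounded and
$\pi\mapsto V^\pi$ is pointwise continuous. Conversely, take a ladder,
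scaled so that $|x^n_k|\leq1$. Fix an action $b$ and two percepts $0$
and $1$. Let $\nu_k$ output $0$ until the first $b$. If that occurs at
time $n$, it outputs $1$ with probability $|x^n_k|$, and in that case
it signals the sign of $x^n_k$ with its next percept. All other
percepts are $0$. Pay the sign signaled after the first $1$. This task
is well posed in each $\nu_k$ because $x^n_k\to0$. The contracts
$V^\pi$ are exactly $0,x^1,x^2,\dots$, and none is best.
\end{proof}

\subsection{Positive Rewards}

General contracts in \cite{SH11} have rewards of both signs, but the
section on classes of environments assumes positive rewards. For
arbitrary classes the costs in Theorem \ref{thm:main} cannot be
dispensed with.

\begin{example}[Costs are needed]
Let $A=\{a,b\}$ and $J=\{0,1\}$. Let $\nu_n$ output $1$ at time $n$ if
all actions so far were $a$, and $0$ in all other cases. Let
$\nu_\infty$ always output $0$. On $\M=\{\nu_1,\nu_2,\dots,\nu_\infty\}$
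let $f(x)$ be the limit of $x_{\nu_n}$ along a free ultrafilter. Then
$\xi=\nu_\infty$, but the agent is sure to see a $1$ if it always plays
$a$. So $\delta(f)=1$.

Nevertheless $f$ solves every $r\geq0$ that is well posed in $\M$. Let
$\sigma$ play $a$ until it sees a $1$ and then continue optimally for
the revealed environment. A policy $\pi$ that ever plays $b$ in
$\nu_\infty$ has $f(V^\pi)=V^\pi_{\nu_\infty}$. Any other policy has
$V^\pi_{\nu_\infty}\leq f(V^\pi)\leq f(V^\sigma)$, where the first
inequality uses $r\geq0$. So either $\sigma$ or an optimal policy for
$\nu_\infty$ attains the supremum.
\end{example}

Positive rewards do suffice if the agent can announce a decision
without disturbing the environment.

\begin{proposition}[Side bets]
Suppose that $A=A_0\times\{0,1\}$ and that no $\nu\in\M$ depends on
the second components of the actions. If $f$ solves every task
$r\geq0$ that is well posed in $\M$, then the statements of Theorem
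\ref{thm:class} hold.
\end{proposition}
\begin{proof}
Our use of \eqref{eq:simons} involved only non-negative tasks, so it
is enough to show that $\delta(f)=0$. Suppose not. As in Proposition
\ref{prop:exit} we find $\pi$, $P$, $Q$ and an open $U$ containing all
$Q$-null cylinders, with $\gamma=P(U)-Q(U)>0$. Say that the alarm
rings at the first $t$ with $[\omega_{\leq t}]\subseteq U$. Let
$R_t\subseteq U$ be the event that it rings after time $t$. These
events decrease to the empty set, and $P(R_t)\geq\gamma$ because
$U\setminus R_t$ is clopen.

Choose $t_1<t_2<\dots$ with $Q(R_{t_n})\leq4^{-n}$. Call a string $s$
of length $t_n$ eligible if $Q(U\cap[s])<2^{-n}Q(s)$. Let $L_n$ be the
clopen event that at time $t_n$ the alarm has not rung and the string
is not eligible. Markov's inequality gives $P(L_n)=Q(L_n)\leq2^{-n}$.

The agent is paid only as long as its first components are those that
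$\pi$ produces on the same percepts. At an eligible string of length
$t_n$, an agent without a ticket uses its second component to take
either $2^{-n}$ in cash or a ticket. The ticket pays $1$ when the alarm
rings. The total reward is at most $2$, and
$T_{\nu,k}\leq\nu^\pi(R_k)+\sum_{n:\,t_n\geq k}2^{-n}\to0$ for
$\nu\in\M$. Departing from the first components of $\pi$ only forfeits
rewards, so it suffices to improve every policy that never does so.

If the policy takes a ticket at some $s$ of length $t_n$, let it take
cash there instead and take the ticket at a later time $t_i$, if it is
then on offer. It loses the ticket's payment only on $L_i$ and on the
clopen set $[s]\cap U\setminus R_{t_i}$. The gain is at least
$2^{-n}Q(s)-Q(U\cap[s])-2^{-i}$. If the policy never takes a ticket,
let it take one at time $t_i$, if on offer. The gain is at least
$P(R_{t_i})-P(L_i)-2^{1-i}\geq\gamma-3\cdot2^{-i}$. Both bounds are
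positive for large $i$, so $f$ does not solve this task.
\end{proof}

\section{Conclusions}

We asked which rational decision makers can select a best policy. For
beliefs over any class of environments, solving the tasks that all
probabilistic agents can solve is equivalent to having a countably
additive world model. The defect from such a model is exactly the
worst loss from stepwise optimal planning. Solving all well-posed tasks
of a countable class requires, in addition, uniform absolute continuity
with respect to the class. When the environments of a countable class
can be told apart, only Bayesian mixtures remain. Countable additivity
thus follows from the rationality axioms together with the requirement
that the agent can decide what to do.

\end{document}
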